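# THE LIMITS OF STATISTICAL EFFICIENCY IN THE RISK QUADRANGLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk quadrangle of Rockafellar and Uryasev allows regression with any regular measure of error, whether or not it is an expectation. We determine how much asymptotic accuracy this freedom can buy. The target is one slope in a linear model of fixed dimension, with independent noise of finite Fisher information. After linear adjustment, its regressor is assumed atomless and independent of the others, as in Gaussian designs. The error measure need not be smooth or law-invariant and may depend on the sample size, but it is chosen before the data are seen.

For a single noise law nothing is gained: the antitonic information bound, known for convex M-estimators, holds for every regular error. For finitely many noise laws with finite variances, we characterize exactly the precisions attainable simultaneously. Explicit monotonic quadrangles built from superquantiles come arbitrarily close to all of them.

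Two sharp limitations follow. A sequence of errors can be Fisher efficient for at most one noise law, up to translation, at each level of entropy. And when it must serve $k$ noise laws, the worst-case inflation of its standard error, relative to the best convex choice for each law, is exactly a factor $k$.

**Keywords:** *risk quadrangle, error measures, deviation measures, generalized regression, antitonic information, adaptive estimation, entropy, superquantiles, revealed preference.*

## 1 Introduction

In the scheme of Rockafellar and Uryasev [2013], a regression is specified by a regular measure of error $\mathcal E$. The expectation case, $\mathcal E(Z)=E[e(Z)]$, is convex M-estimation. Beyond it lie the rank regression of Jaeckel [1972], composite quantile regression (Zou and Yuan [2008]), superquantile regression (Rockafellar et al. [2014]) and much else. Grechuk et al. [2026] survey the theory. Can an error from this larger class estimate better?

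There are two reasons for hope. First, Feng et al. [2024] showed that the least asymptotic variance factor of a convex M-estimator under a noise density $f$ is $1/I^*(f)$. Their *antitonic information* $I^*(f)$ is smaller than the Fisher information $I(f)$ unless $f$ is log-concave. An error that couples the residuals might close that gap. Second, such an error can weigh each residual differently according to the distribution of all of them. One convex criterion might then adjust itself to the noise, as the estimators of Stone [1975] and Bickel [1982] do by estimating a density.

We show that the first hope fails, and we find the exact extent of the second for finite families of laws.

**The model.** The observations are independent copies of $(X,W,Y)$, with $X\in\mathbb R$, $W\in\mathbb R^d$ for a fixed $d\ge0$, and

$$Y=\beta_0+\beta X+\gamma\cdot W+\varepsilon,\qquad \varepsilon\text{ independent of }(X,W).\tag{1.1}$$

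The target is $\beta$. Throughout, $W$ has a finite nonsingular covariance matrix, and

$$X=a_0+a\cdot W+\xi,\qquad \xi\text{ atomless and independent of }W,\quad E\xi=0,\quad E\xi^2=1.\tag{1.2}$$

Up to a choice of units, this covers simple regression on any atomless regressor of finite variance, and every slope in a nondegenerate Gaussian design. The law of $\varepsilon$ is given by a *noise density*, meaning an absolutely continuous density $f$ on $\mathbb R$ with $I(f)=\int f'^2/f<\infty$.

For a sample of size $n$, a *regular error* is a closed convex function $\mathcal E_n:\mathbb R^n\to[0,\infty]$ that vanishes at the origin and nowhere else. It is nonrandom, but it may be designed with knowledge of $n$ and of the possible noise laws. The regression minimizes $\mathcal E_n$ of the residual vector over all coefficients, including the intercept. A *solution* is a minimizer with finite value. Put

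$$m_n(f,t)=\operatorname{prob}_f\{\text{no solution has }\sqrt n\,|\hat\beta-\beta|<t\},\qquad \Psi(z)=\operatorname{prob}\{|N(0,1)|\ge z\}.$$

The sequence $(\mathcal E_n)$ has *precision at least $c$ at $f$* if

$$\limsup_{n\to\infty} m_n(f,t)\le\Psi(ct)\quad\text{for all }t>0.\tag{1.3}$$

This holds whenever some choice of solution is asymptotically normal about $\beta$ with variance at most $1/(nc^2)$, but it does not require a limit law. The sequence is *efficient* at $f$ if (1.3) holds with $c^2=I(f)$. Its *efficiency* is the largest $c^2/I(f)$ allowed by (1.3).

**Earlier work.** The closest result is the bound of Feng et al. [2024], which concerns a sum of identical losses and optimizes its variance formula. Bradic et al. [2011] optimize the weights in composite quantile regression, and compromises between several noise laws by a single score go back to Gastwirth [1966]. For arbitrary $\mathcal E_n$ there is no variance formula to start from. Other barriers for convex methods concern different problems: Celentano and Montanari [2022] treat convex penalties added to least squares in proportional dimension, and Compton and Schramm [2026] treat exact recovery by convex M-estimation. The two-stage procedure of Feng et al. learns its loss from the data, so it is not subject to our limits on adaptation.

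Section 2 gives examples. Section 3 states the Efficiency Theorem and proves the lower bound. Section 4 constructs the matching quadrangles. Section 5 derives the Entropy Theorem and the Adaptation Theorem.

## 2 Some Examples Showing What Can and Cannot Be Gained

The first example follows from Section 3, and the others are justified in Section 5.

**Example 1: Cauchy Noise.** Feng et al. [2024] compute $I^*/I\approx0.878$ for the Cauchy law. No sequence of regular errors has higher efficiency there, even if it is designed for that law alone.

**Example 2: Normal and Laplace Noise.** Let $f$ be standard normal and $g(z)=e^{-|z|/\sigma}/(2\sigma)$.

- If $\sigma\ge\sqrt{2/\pi}\approx0.798$, one sequence of regular errors is efficient at both. It matches least squares under $f$ and median regression under $g$.
- If $\sigma=\sqrt{\pi/(2e)}\approx0.760$, no such sequence exists.

**Example 3: A Skewed Law and Its Mirror Image.** Let $f(z)=e^{4z}$ for $z\le0$ and $f(z)=e^{-4z/3}$ for $z\ge0$, and let $g(z)=f(-z)$. Quantile regression is efficient at $f$ with level $1/4$, and at $g$ with level $3/4$. Yet every sequence of regular errors has efficiency below $0.8$ at one of the two.

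## 3 The Main Characterization and the Lower Bound

We work in $\mathcal L^2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A noise density $f$ has a strictly increasing quantile function $q$. Set

$$s=(-f'/f)\circ q,\qquad J=f\circ q,\qquad \chi_\alpha=\alpha-1_{(0,\alpha]}.$$

Then $J>0$ almost everywhere, and

$$\langle s,1\rangle=0,\qquad \|s\|^2=I(f),\qquad \langle\chi_\alpha,s\rangle=J(\alpha).\tag{3.1}$$

Let $\mathcal M$ be the closed convex cone of nondecreasing functions with mean zero. Positive combinations of the $\chi_\alpha$, with $\alpha$ restricted to any dense set, are dense in $\mathcal M$. In particular $\langle\varphi,s\rangle\ge0$ for $\varphi\in\mathcal M$. By Feng et al. [2024, Theorem 2],

$$\sqrt{I^*(f)}=\max\{\langle\varphi,s\rangle\mid\varphi\in\mathcal M,\ \|\varphi\|\le1\},\tag{3.2}$$

and $I^*(f)=I(f)$ if and only if $f$ is log-concave.

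A *family* will mean noise densities $f_1,\dots,f_k$ which, if $k\ge2$, have finite variances and are pairwise not translates of each other. For a linear order $\pi$ of the indices, define

$$\begin{aligned}\mathcal K_j^\pi&=\{\varphi\in\mathcal M\mid\langle\varphi,q_i\rangle\le\langle\varphi,q_j\rangle\text{ whenever }i\text{ precedes }j\},\\ \kappa_j^\pi&=\max\{\langle\varphi,s_j\rangle\mid\varphi\in\mathcal K_j^\pi,\ \|\varphi\|\le1\}.\end{aligned}\tag{3.3}$$

**Efficiency Theorem.** *Assume (1.1) and (1.2). For a family $f_1,\dots,f_k$ and numbers $c_j\ge0$, the following are equivalent.*

(a) *Some sequence of regular errors has precision at least $c_j$ at $f_j$ for every $j$.*

(b) *There is an order $\pi$ with $c_j\le\kappa_j^\pi$ for every $j$.*

(c) *For each $\eta>0$ there is a single regular, monotonic, law-invariant quadrangle with the following property. When its error is applied to the empirical law of the residuals, every measurable choice of solution satisfies $\sqrt n(\hat\beta-\beta)\Rightarrow N(0,v_j)$ under $f_j$, where $v_j^{-1/2}\ge c_j-\eta$ for every $j$.*

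Condition (b) has the form of the revealed-preference condition of Afriat [1967]. An error ranks typical samples from the different laws, and its supporting hyperplanes must respect that ranking. The necessity of (b) comes from a stronger statement.

**Lower Bound Theorem.** *Assume (1.1) and (1.2). For every family and every sequence of regular errors, there are probability weights $w_n(\pi)$ on the orders such that*

$$\liminf_{n\to\infty}\Big[m_n(f_j,t)-\sum_\pi w_n(\pi)\Psi(\kappa_j^\pi t)\Big]\ge0\quad\text{for all }j\text{ and }t>0.\tag{3.4}$$

*In particular, for every noise density $f$, with no moment assumption,*

$$\liminf_{n\to\infty}m_n(f,t)\ge\Psi\big(t\sqrt{I^*(f)}\big)\quad\text{for all }t>0.\tag{3.5}$$

Integrating (3.5) gives $\liminf nE(\hat\beta-\beta)^2\ge1/I^*(f)$ for any estimator that selects a solution.

**Proof.** We condition on $W_1,W_2,\dots$, which are independent of the $\xi_i$ and $\varepsilon_i$. It suffices to prove (3.4) conditionally, since averaging the weights and applying Fatou's lemma removes the conditioning. From now on $\xi$ and $\varepsilon$ denote vectors in $\mathbb R^n$, with $n>d+1$.

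*Step 1: a ranking and its normal vectors.* Let $L$ be the span of the constant vector and the $d$ columns of observed $W$ values. Define

$$D(y)=\min_{z\in L}\mathcal E_n(y-z).$$

The level sets of $\mathcal E_n$ are compact, by Rockafellar [1970, Corollary 8.7.1]. Hence the minimum is attained, and $D$ is convex and vanishes exactly on the proper subspace $L$. By (1.2), the values of $\hat\beta-\beta$ at solutions are the minimizers, with finite value, of $b\mapsto D(\varepsilon-b\xi)$.

Let $\delta(y)$ be the distance from $y$ to $\operatorname{dom}D$. Write $y'\preceq y$ if $(\delta(y'),D(y'))\le(\delta(y),D(y))$ lexicographically. This is a total preorder. For almost every $y$ there is a Euclidean unit vector $\nu(y)$, Borel in $y$, with

$$\sum_i\nu_i(y)=0,\qquad y'\preceq y\ \Longrightarrow\ \nu(y)\cdot(y'-y)\le0.\tag{3.6}$$

Indeed, outside the closure of $\operatorname{dom}D$ take $\nabla\delta$. In the interior of $\operatorname{dom}D$ normalize $\nabla D$, which exists almost everywhere and can vanish only on $L$. The boundary is a null set. The implication in (3.6) is the gradient inequality, and the equation holds because adding constants changes neither $D$ nor $\delta$.

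Take independent uniform variables $U_1,U_2,\dots$, independent of the regressors, and realize all the noise vectors together as

$$\varepsilon^j=(q_j(U_1),\dots,q_j(U_n)).$$

Let $\pi_n$ order the indices as $\preceq$ ranks these vectors, with ties broken by index. Put $w_n(\pi)=\operatorname{prob}\{\pi_n=\pi\}$.

Now fix $j$ and $t$. Drop the index $j$ from $f,q,s,\varepsilon$, and write $\nu=\nu(\varepsilon)$.

*Step 2: reduction to a sign.* With $\tau=t/\sqrt n$, consider the events

$$\Gamma_+=\{\nu(\varepsilon-\tau\xi)\cdot\xi>0\},\qquad \Gamma_-=\{\nu(\varepsilon+\tau\xi)\cdot\xi<0\}.$$

On $\Gamma_+$, (3.6) gives $\varepsilon-b\xi\succ\varepsilon-\tau\xi$ for all $b<\tau$. On $\Gamma_-$, it gives $\varepsilon-b\xi\succ\varepsilon+\tau\xi$ for all $b>-\tau$. The two events are therefore disjoint, and each excludes any solution with $|b|<\tau$. Put $T_n=\nu\cdot\xi$. Changing measure and discarding the singular parts, we get

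$$m_n(f,t)\ge E\big[L_n^+1_{\{T_n>0\}}+L_n^-1_{\{T_n<0\}}\big],\qquad L_n^\pm=\prod_i\frac{f(\varepsilon_i\pm\tau\xi_i)}{f(\varepsilon_i)}.$$

Since $I=I(f)$ and $E\xi_i^2$ are finite, this model is differentiable in quadratic mean. Local asymptotic normality (van der Vaart [1998, Theorem 7.2]) gives

$$\log L_n^\pm=\mp tS_n-\tfrac12t^2I+o_P(1),\qquad S_n=n^{-1/2}\sum_i\xi_is(U_i).$$

Fix $M>0$ and let $\ell(x)=\min\{M,e^{-tx-t^2I/2}\}$. It follows that

$$m_n(f,t)\ge EQ_n-o(1),\qquad Q_n=E\big[\ell(S_n)1_{\{T_n>0\}}+\ell(-S_n)1_{\{T_n<0\}}\,\big|\,U\big].\tag{3.7}$$

*Step 3: a swapping inequality.* This step takes the place of law invariance. Let $A$ be an interval with rational endpoints and let $z>0$ be rational, such that $A$ and $A+z$ have disjoint closures in $(0,1)$. Let $\theta$ exchange these two intervals by translation and fix all other points. Call the bounded function $h=q\circ\theta-q$ a *swap function*. We claim that

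$$\operatorname{prob}\Big\{\sum_i\nu_ih(U_i)\ge x\Big\}\le\exp\Big(-\frac{x^2}{2\|h\|_\infty^2}\Big)\quad\text{for }x>0.\tag{3.8}$$

For $\sigma\in\{0,1\}^n$, obtain $U^\sigma$ by applying $\theta$ in the coordinates where $\sigma_i=1$. Let $r(U)$ be the fraction of $\sigma$ for which $q(U^\sigma)\preceq q(U)$.

In a finite totally preordered list, at most a fraction $\alpha$ of the entries have at most a fraction $\alpha$ of the list weakly below them. The maps $U\mapsto U^\sigma$ form a group and preserve the law of $U$. Averaging over that group gives $\operatorname{prob}\{r(U)\le\alpha\}\le\alpha$.

By (3.6), each $\sigma$ counted in $r(U)$ satisfies $\sum_i\sigma_i\nu_ih(U_i)\le0$. On the event in (3.8), this sum has mean at least $x/2$ for uniformly random $\sigma$. Hoeffding's inequality then bounds $r(U)$ by the right side of (3.8). This proves the claim.

*Step 4: limits of the normal vectors.* Choose a countable space $\mathcal G$ of functions, linear over the rationals and dense in $\mathcal L^2(0,1)$. Let it contain $1$, $s$, all swap functions and, if $k\ge2$, all $q_i$. Almost surely, the following hold for every $g\in\mathcal G$ and every swap function $h$:

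(i) $n^{-1}\sum_{i\le n}g(U_i)^2\to\|g\|^2$;

(ii) $n^{-1}\sum_{i\in B_n}g(U_i)^2\to0$ for all choices of $B_n\subset\{1,\dots,n\}$ with $|B_n|=o(n)$;

(iii) $\limsup n^{-1/2}\sum_i\nu_ih(U_i)\le0$.

The first two follow from the strong law applied to $g^2$ and to $g^21_{\{|g|>l\}}$ for $l=1,2,\dots$. The third follows from (3.8) with $x=n^{1/4}$ and the Borel–Cantelli lemma.

Fix such an outcome of $U$, so that only $\xi$ remains random. Let $B_n=\{i\mid|\nu_i|>n^{-1/4}\}$, which has at most $\sqrt n$ elements. Any subsequence has a further subsequence along which

- $\pi_n$ equals a fixed order $\pi$;
- $\sum_{i\notin B_n}\nu_i^2$ converges to some $v\in[0,1]$;
- $n^{-1/2}\sum_i\nu_ig(U_i)$ converges for each $g\in\mathcal G$;
- $\sum_{i\in B_n}\nu_i\xi_i$, whose variance is at most 1, converges in law to some $R$.

By (ii) and the Cauchy–Schwarz inequality, the indices in $B_n$ contribute nothing to the third limit. By (i), that limit is at most $\sqrt v\|g\|$ in absolute value. It therefore equals $\langle\varphi,g\rangle$ for some $\varphi$ with $\|\varphi\|^2\le v$.

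We check that $\varphi\in\mathcal K_j^\pi$. From (3.6) we get $\langle\varphi,1\rangle=0$, and $\langle\varphi,q_i-q_j\rangle\le0$ whenever $i$ precedes $j$. From (iii),

$$\int_A[\varphi(u)-\varphi(u+z)]\,[q(u+z)-q(u)]\,du\le0$$

for all the allowed $A$ and $z$. The second bracket is positive. By Lebesgue differentiation, $\varphi(u)\le\varphi(u+z)$ for almost every $u\in(0,1-z)$, for each rational $z\in(0,1)$. The moving averages of $\varphi$ are thus nondecreasing, and hence so is a version of $\varphi$. Writing $\kappa=\kappa_j^\pi$, we conclude that

$$\lambda:=\langle\varphi,s\rangle\le\kappa\sqrt v.\tag{3.9}$$

*Step 5: the Gaussian limit.* By (ii), deleting the indices in $B_n$ changes $S_n$ by $o_P(1)$, and $\max_i|s(U_i)|/\sqrt n\to0$. The Lindeberg–Feller theorem applies to the remaining indices and yields

$$(S_n,T_n)\Rightarrow(S,G+R).$$

Here $(S,G)$ is centered Gaussian and independent of $R$, with variances $I$ and $v$ and covariance $\lambda$.

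Let $e_M=E(e^{-tS-t^2I/2}-M)_+$. This depends only on $t$, $I$ and $M$, and tends to 0 as $M\to\infty$. The integrand in (3.7) is nonnegative and lower semicontinuous in $(S_n,T_n)$. Weighting by $e^{\mp tS-t^2I/2}$ shifts $G$ by $\mp t\lambda$. Hence, along the subsequence,

$$\begin{aligned}\liminf Q_n&\ge\operatorname{prob}\{G+R>t\lambda\}+\operatorname{prob}\{G+R<-t\lambda\}-2e_M\\&\ge\operatorname{prob}\{|G+R|>t\kappa\sqrt v\}-2e_M,\end{aligned}$$

where the second line uses (3.9).

If $v>0$, the last probability is at least $\Psi(\kappa t)$. This is because, among intervals of a given length, the centered one has the most mass under the law of $G$.

If $v=0$, that probability is $\operatorname{prob}\{R\ne0\}$, and we claim it equals 1. When $\max_i|\nu_i|\to0$, the variable $R$ is standard normal. Otherwise, along a further subsequence, one coefficient has a nonzero limit and the rest of the sum converges in law. Then $R$ has a nonzero multiple of $\xi_1$ as an independent summand, and so it is atomless.

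The original subsequence was arbitrary. Therefore, almost surely,

$$\liminf_{n\to\infty}\,[Q_n-\Psi(\kappa_j^{\pi_n}t)]\ge-2e_M.$$

Fatou's lemma and (3.7) give (3.4) on letting $M\to\infty$. For $k=1$ this is (3.5), by (3.2). ∎

Step 2 is in the tradition of testing arguments for median-unbiased estimators, cf. Pfanzagl [1970]. The bound on $r(U)$ in Step 3 is the usual validity argument for a randomization test.

**Proof that (a) implies (b).** Take a subsequence along which $w_n\to w$, and an order $\pi$ with $w(\pi)>0$. By (1.3) and (3.4),

$$w(\pi)\Psi(\kappa_j^\pi t)\le\Psi(c_jt)\quad\text{for all }j\text{ and }t>0.$$

Letting $t\to\infty$ forces $c_j\le\kappa_j^\pi$. ∎

## 4 Quadrangles That Attain the Bound

The building blocks are positive multiples of the mixed superquantile deviations in Rockafellar and Uryasev [2013, Example 10]. For a finite sum $\varphi=\sum_l\omega_l\chi_{\alpha_l}$ with $\omega_l>0$, let

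$$\mathcal D_\varphi(Z)=\langle\varphi,q_Z\rangle=\sum_l\omega_l(1-\alpha_l)\,\mathrm{CVaR}_{\alpha_l}(Z-EZ)=\sum_l\omega_l\min_CE\rho_{\alpha_l}(Z-C).\tag{4.1}$$

Here $q_Z$ is the quantile function of $Z$, and $\rho_\alpha(z)=z(\alpha-1_{\{z<0\}})$. We join these blocks by taking a maximum, as in Afriat's construction of a utility function.

**Proof that (b) implies (c).** Choose $\varphi_j\in\mathcal K_j^\pi$ with $\|\varphi_j\|\le1$ and $\langle\varphi_j,s_j\rangle\ge c_j$.

*Step 1: removing ties.* Suppose $k\ge2$. Center the $q_j$, so that they are distinct elements of $\mathcal M$. Call $j$ *exposed* if some $\psi\in\mathcal M$ has $\langle\psi,q_j\rangle>\langle\psi,q_i\rangle$ for all $i\ne j$.

For any $\varphi\in\mathcal M$, some maximizer of $i\mapsto\langle\varphi,q_i\rangle$ is exposed. To see this, take a maximizer $m$ with $\|q_m\|$ largest. Every other maximizer $i$ has $\langle q_m,q_m-q_i\rangle\ge\frac12\|q_m-q_i\|^2>0$. So $\varphi+\delta q_m$ exposes $m$ for small $\delta>0$.

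Let $j$ be the last exposed index in $\pi$, and let $\psi$ expose it. The maximum of $\langle\varphi_j,q_i\rangle$ is attained at an exposed index, which equals or precedes $j$. Since $\varphi_j\in\mathcal K_j^\pi$, it is also attained at $j$. Hence $\varphi_j+\delta\psi$ exposes $j$ for every $\delta>0$. Move $j$ to the end, and repeat the argument on the remaining indices.

After relabeling and arbitrarily small changes in the $\varphi_j$, we have

$$\langle\varphi_j,q_i\rangle<\langle\varphi_j,q_j\rangle\quad\text{for }i<j.\tag{4.2}$$

For any $k\ge1$, a further small change makes each $\varphi_j$ a nonzero finite sum as in (4.1), with $J_j(\alpha_l)>0$ at all its levels. We can keep (4.2) and ensure that $\langle\varphi_j,s_j\rangle/\|\varphi_j\|\ge c_j-\eta$.

*Step 2: the quadrangle.* Put $b_1=0$. For $j\ge2$ choose $b_j>0$ with

$$\max_{i<j}\langle\varphi_j,q_i\rangle<b_j<\langle\varphi_j,q_j\rangle.$$

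For positive multipliers $\lambda_j$, define

$$\mathcal D(Z)=\max_j\lambda_j\,[\mathcal D_{\varphi_j}(Z)-b_j],\qquad \mathcal E(Z)=\mathcal D(Z)+\tfrac12|EZ|.\tag{4.3}$$

When $k\ge2$ and $Z$ has density $f_j$, the $j$th term is positive and all later terms are negative. Choose $\lambda_1,\lambda_2,\dots$ successively so that the $j$th term also exceeds the earlier ones there. Then scale all the multipliers by one factor so that $\mathcal D(Z)\le\frac12(\sup Z-EZ)$, which (4.1) permits.

The error $\mathcal E$ is finite, continuous, convex and law-invariant on $\mathcal L^2$. It vanishes only at 0 and is at least $\frac12|EZ|$, so it is regular. Its deviation is $\mathcal D$, and $\mathcal E(Z)\le|EZ|$ for $Z\le0$. The last inequality makes the resulting quadrangle monotonic, by the Quadrangle Theorem of Rockafellar and Uryasev [2013]. The slopes that minimize $\mathcal E$ are those that minimize $\mathcal D$.

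*Step 3: the limit law.* Let the noise density be $f_j$, and first consider regression with $\mathcal D_{\varphi_j}$ alone. By (4.1) this is weighted composite quantile regression.

Let $x_i$ be the vector $(X_i,W_i)$ minus its expectation, with covariance matrix $\Sigma$. Write the slope error as $\vartheta/\sqrt n$, and the $l$th intercept error, measured from the noise quantile $q_j(\alpha_l)$, as $C_l/\sqrt n$. The density is continuous and positive at these quantiles. So the standard expansion of the $\rho_\alpha$ loss applies (Pollard [1991], Zou and Yuan [2008]). The summed loss, minus its value at the origin, equals

$$-\frac1{\sqrt n}\sum_{i,l}\omega_l\chi_{\alpha_l}(U_i)(C_l+x_i\cdot\vartheta)+\frac12\sum_l\omega_lJ_j(\alpha_l)(C_l^2+\vartheta\cdot\Sigma\vartheta)+o_P(1).$$

By convexity and (3.1), the minimizers uniformly satisfy

$$\vartheta=\frac{\Sigma^{-1}}{\langle\varphi_j,s_j\rangle\sqrt n}\sum_ix_i\varphi_j(U_i)+o_P(1).$$

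Assumption (1.2) gives $(\Sigma^{-1})_{11}=1$. The first coordinate is therefore asymptotically normal with variance $v_j=\|\varphi_j\|^2/\langle\varphi_j,s_j\rangle^2$. This finishes the case $k=1$.

For $k\ge2$ the variances are finite. At such a minimizer, the centered empirical quantile function of the residuals then converges to $q_j$ in $\mathcal L^2(0,1)$, in probability. So, with probability tending to 1, the maximum in (4.3) is attained there by the $j$th term. Since $\mathcal D$ dominates that term everywhere, every minimizer for $\mathcal D$ is then a minimizer for $\mathcal D_{\varphi_j}$, and the same limit law follows. ∎

**Proof that (c) implies (a).** Take the error from (c) with $\eta=1/l$. Distribution functions converge uniformly to a continuous limit. Hence there are increasing integers $n_l$ such that this error has

$$m_n(f_j,t)\le\Psi\big((c_j-1/l)_+\,t\big)+1/l\quad\text{for all }j,\ t>0,\ n\ge n_l.$$

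Use it for $n_l\le n<n_{l+1}$. This completes the proof of the Efficiency Theorem. ∎

## 5 Entropy and the Price of Adaptation

The entropy of a noise density is $H(f)=-\int f\log f=-\int_0^1\log J$. It is finite when $f$ is log-concave.

**Entropy Theorem.** *Assume (1.1) and (1.2).*

(a) *A sequence of regular errors can be efficient at a noise density only if that density is log-concave. A family of log-concave noise densities has a common efficient sequence if and only if it can be ordered so that*

$$\int_0^1\frac{J_j(u)}{J_i(u)}\,du\le1\quad\text{whenever }i\text{ precedes }j.\tag{5.1}$$

(b) *No sequence of regular errors is efficient at two noise densities of equal entropy, unless they are translates.*

(c) *For each log-concave noise density, some sequence is efficient at all its translates and positive rescalings. Thus the limit of one law per entropy level is attained at all levels simultaneously.*

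**Proof.** The first assertion follows from (3.5) and the equality case stated after (3.2).

Log-concave laws have finite variances, and they satisfy $s_j\in\mathcal M$ and $q_j'=1/J_j$. Moreover,

$$\langle s_j,q_i\rangle=\int_0^1\langle s_j,\chi_\alpha\rangle\,q_i'(\alpha)\,d\alpha=\int_0^1J_j/J_i.\tag{5.2}$$

To justify this, first hold $q_i$ constant outside $[\delta,1-\delta]$ and use Fubini's theorem. Then let $\delta\to0$, with $\mathcal L^2$ convergence on the left and monotone convergence on the right. In particular $\langle s_j,q_j\rangle=1$.

By (3.3), $\kappa_j^\pi=\|s_j\|$ if and only if $s_j\in\mathcal K_j^\pi$. By (5.2) this is condition (5.1), so the Efficiency Theorem gives (a).

Suppose a sequence is efficient at two densities that are not translates. In one of the two orders, (5.1) and Jensen's inequality give

$$1\ge\int_0^1J_j/J_i\ge\exp\big(H(f_i)-H(f_j)\big).$$

Equal entropies force equality throughout, and hence $J_i=J_j$. Then $q_i'=q_j'$, so the densities are translates after all. This proves (b).

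For $k=1$, the errors (4.3) are positively homogeneous. Multiplying the noise by $\sigma>0$ then multiplies the slope error by $\sigma$. It also divides $I$ by $\sigma^2$ and adds $\log\sigma$ to $H$. Translations are absorbed by the intercept. This proves (c). ∎

**Justification of Example 2.** Place the normal law first. By (5.2), the integral in (5.1) is $E|N(0,1)|/\sigma=\sqrt{2/\pi}/\sigma$. The two entropies are $\frac12\log(2\pi e)$ and $\log(2e\sigma)$, and they agree when $\sigma=\sqrt{\pi/(2e)}$.

**Justification of Example 3.** By symmetry we may assume that $g$ precedes $f$. Here

$$J_f(u)=\min\{4u,\tfrac43(1-u)\},\qquad J_g(u)=J_f(1-u),\qquad I(f)=16/3.$$

Up to a constant, $p=q_g-q_f$ is symmetric about $1/2$, with

$$p(u)=\tfrac12\log4u\ \text{ on }(0,\tfrac14),\qquad p(u)=\tfrac34\log\tfrac{16u(1-u)}3\ \text{ on }(\tfrac14,\tfrac34).$$

Formula (5.2) gives $\langle s_f,p\rangle=\Delta:=\log3-\frac23$.

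Replace $p$ on $(0,\frac14)$ by its average there, which is $-\frac12$, and center the result to obtain $\bar p$. Since $s_f$ is constant on that interval, $\langle s_f,\bar p\rangle=\Delta$. Nondecreasing functions have nonnegative covariance, so every $\varphi$ in the cone for $f$ has $\langle\varphi,\bar p\rangle\le\langle\varphi,p\rangle\le0$. Projecting $s_f$ onto this half-space gives

$$\kappa_f^2\le I(f)-\Delta^2/\|\bar p\|^2.$$

On the middle interval, $0\le p\le\frac34\log\frac43$, and the integral of $p$ is $\mu=\frac34(\log3-1)$. Therefore

$$\|\bar p\|^2\le\tfrac1{16}+\tfrac18+\tfrac34\mu\log\tfrac43-(\mu-\tfrac14)^2<0.173.$$

Since $\Delta^2>0.186$, we obtain $\kappa_f^2/I(f)<0.8$.

Without log-concavity, the natural benchmark is $I^*(f_j)$, which is attainable for each law separately. The worst loss against that benchmark can be found exactly.

**Adaptation Theorem.** *Assume (1.1) and (1.2), and let $k\ge2$.*

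(a) *For every family of $k$ noise densities, some sequence of regular errors has precision at least $\sqrt{I^*(f_j)}/k$ at every $f_j$.*

(b) *For every $\eta>0$ there is a family of $k$ positive noise densities with exponential tails for which no sequence of regular errors has precision at least $(1/k+\eta)\sqrt{I^*(f_j)}$ at every $f_j$.*

**Proof.** For (a), let $\varphi_j$ attain the maximum in (3.2) for $f_j$, and put $\varphi=k^{-1}\sum_j\varphi_j$. Then $\|\varphi\|\le1$. Also $\langle\varphi,s_j\rangle\ge\sqrt{I^*(f_j)}/k$, because all the $\langle\varphi_i,s_j\rangle$ are nonnegative. Ordering the indices by the values $\langle\varphi,q_j\rangle$ puts $\varphi$ in every $\mathcal K_j^\pi$, so the Efficiency Theorem applies.

For (b), we give each law a narrow spike of density at its own quantile level near $1/2$. Fix $A>1$ and $0<\delta<1/4$. Choose distinct $u_1,\dots,u_k$ in $(\frac12-\delta,\frac12+\delta)$, and let

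$$\psi_j(u)=\cos^4(\omega(u-u_j))\ \text{ for }|u-u_j|\le\frac{\pi}{2\omega},\qquad\psi_j(u)=0\ \text{ otherwise}.$$

Take $\omega$ so large that the supports are disjoint and lie in that interval. Since $(\cos^4)''=12\cos^2\sin^2-4\cos^4$, the function $\psi_j''$ is Lipschitz and

$$-\psi_j''/(4\omega^2)\le\psi_j\le1,\quad\text{with equalities at }u_j.\tag{5.3}$$

Let $J_0(u)=\min\{1,4u,4(1-u)\}$, let $q_0$ be a primitive of $1/J_0$, and set

$$q_j=q_0+\zeta\psi_j',\qquad \zeta=\frac{1-1/A}{4\omega^2}.$$

On the support of $\psi_j$, (5.3) gives $q_j'\ge1-(1-1/A)\psi_j\ge1/A$. Elsewhere $q_j'=1/J_0$. Hence $J_j=1/q_j'$ is positive and Lipschitz. So $q_j$ is the quantile function of a positive noise density with exponential tails and bounded score $s_j=-J_j'$. No two of these densities are translates. By the convexity of $x\mapsto1/(1-(1-1/A)x)$ on $[0,1]$,

$$J_j\le J_0+(A-1)\psi_j,\qquad J_j(u_j)=A.\tag{5.4}$$

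Testing (3.2) with a multiple of $\chi_{u_j}$, whose norm is at most $1/2$, shows that $\sqrt{I^*(f_j)}\ge2A$.

Take any order, let $j$ be its last index, and let $\varphi$ belong to the cone for $j$, with $\|\varphi\|\le1$. For a Lipschitz function $G$ vanishing at 0 and 1, integration by parts gives $\int G\,d\varphi=-\langle\varphi,G'\rangle$. The constraints in (3.3) therefore say that

$$\int\psi_j\,d\varphi\le\int\psi_i\,d\varphi\quad\text{for all }i.$$

In other words, $\varphi$ must rise as much at each of the other spikes as at the true one. Since $\sum_i\psi_i(u)\le\min\{u,1-u\}/(\frac12-\delta)$, summing over $i$ gives

$$k\int\psi_j\,d\varphi\le\frac{\langle\varphi,\operatorname{sign}(\,\cdot-\frac12)\rangle}{\frac12-\delta}\le\frac2{1-2\delta}.$$

By (5.4) and $\|J_0'\|=\sqrt8$,

$$\langle\varphi,s_j\rangle=\int J_j\,d\varphi\le\sqrt8+\frac{2A}{k(1-2\delta)}.$$

Thus, in every order, the last index satisfies

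$$\frac{\kappa_j}{\sqrt{I^*(f_j)}}\le\frac{\sqrt2}A+\frac1{k(1-2\delta)}.$$

For large $A$ and small $\delta$ this is less than $1/k+\eta$, and the Efficiency Theorem gives (b). ∎

## References

Afriat, S. N. (1967) "The construction of utility functions from expenditure data," *International Economic Review* **8**, 67–77.

Bickel, P. J. (1982) "On adaptive estimation," *Annals of Statistics* **10**, 647–671.

Bradic, J., Fan, J., and Wang, W. (2011) "Penalized composite quasi-likelihood for ultrahigh dimensional variable selection," *Journal of the Royal Statistical Society B* **73**, 325–349.

Celentano, M., and Montanari, A. (2022) "Fundamental barriers to high-dimensional regression with convex penalties," *Annals of Statistics* **50**, 170–196.

Compton, S., and Schramm, T. (2026) "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402.

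Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024) "Optimal convex M-estimation via score matching," arXiv:2403.16688, version of March 2024.

Gastwirth, J. L. (1966) "On robust procedures," *Journal of the American Statistical Association* **61**, 929–948.

Grechuk, B., Malandii, A., Rockafellar, R. T., and Uryasev, S. (2026) "The risk quadrangle in optimization: an overview with recent results and extensions," arXiv:2603.27370.

Jaeckel, L. A. (1972) "Estimating regression coefficients by minimizing the dispersion of the residuals," *Annals of Mathematical Statistics* **43**, 1449–1458.

Pfanzagl, J. (1970) "On the asymptotic efficiency of median unbiased estimates," *Annals of Mathematical Statistics* **41**, 1500–1509.

Pollard, D. (1991) "Asymptotics for least absolute deviation regression estimators," *Econometric Theory* **7**, 186–199.

Rockafellar, R. T. (1970) *Convex Analysis*, Princeton University Press.

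Rockafellar, R. T., Royset, J. O., and Miranda, S. I. (2014) "Superquantile regression with applications to buffered reliability, uncertainty quantification, and conditional value-at-risk," *European Journal of Operational Research* **234**, 140–154.

Rockafellar, R. T., and Uryasev, S. (2013) "The fundamental risk quadrangle in risk management, optimization and statistical estimation," *Surveys in Operations Research and Management Science* **18**, 33–53.

Stone, C. J. (1975) "Adaptive maximum likelihood estimators of a location parameter," *Annals of Statistics* **3**, 267–284.

van der Vaart, A. W. (1998) *Asymptotic Statistics*, Cambridge University Press.

Zou, H., and Yuan, M. (2008) "Composite quantile regression and the oracle model selection theory," *Annals of Statistics* **36**, 1108–1126.
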